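# Label-Noise SGD Implicitly Whitens the Inputs of Quadratic Networks, Which Can Remove or Create Shortcuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Small batches and large learning rates often make networks depend less on spurious features. This has been attributed to the implicit regularization of stochastic gradient descent (SGD), on the basis of a surrogate loss for a linear model. We analyze the SGD iterates themselves, for overparameterized two-layer networks with quadratic activations. Training uses the logistic loss with labels flipped afresh at generic rates, and the learning rate tends to zero with weight decay proportional to it. In this limit, we prove that SGD reaches a global minimizer of a nuclear norm measured in partially whitened inputs. Smaller batches whiten more.

We apply this result to two Boolean data models with nonlinear core features and nearly equal flip rates. In the first, for suitable sample sizes, we locate a critical batch size up to a constant factor. Above it, and for gradient descent (GD), worst-group accuracy is near zero. Below it, worst-group accuracy equals one, even if only four training examples contradict the shortcut. In the second model, worst-group accuracy rises from near zero to near one and then falls back, because SGD adopts a faint shortcut that GD ignores.

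## 1 Introduction

A classifier can be accurate on average and still fail on the examples where a spurious feature, or *shortcut*, disagrees with the label. This happens even when a core feature determines the label. One cause is scale: a large feature can be used with small weights, so norm-minimizing training uses it and memorizes the exceptions (Sagawa et al., 2020; Puli et al., 2023).

Mirzaie et al. (2026) observed that worst-group accuracy (WGA) improves with smaller batches, and with larger learning rates up to a point. They attributed the gain to the penalty that SGD implicitly places on mini-batch gradients. For a two-dimensional linear model, they showed that this penalty lowers the shortcut weight by an amount proportional to the learning rate.

Three questions remain. Do the actual iterates of a neural network follow this preference? Can it change the predictions on an entire group? And why would a gradient penalty know which feature is spurious? We answer these questions for quadratic networks trained with label noise.

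### 1.1 Data Generating Models and Training

Let $e_{+1}=(1,0)$ and $e_{-1}=(0,1)$. Each input $x\in\mathbb R^d$ contains a core $c$, a color $z\in\{\pm1\}$, and a vector $\xi$ of independent uniform signs filling the remaining coordinates.

**Definition 1.1** (One-Level Model). For $B>0$,
$$c\in\{\pm1\}^2,\qquad y=c_1c_2,\qquad x=[\,c,\ Be_z,\ \xi\,].$$

**Definition 1.2** (Two-Level Model). For $0<\gamma\le1\le B$ and a watermark $z'\in\{\pm1\}$,
$$c\in\{\pm1\}^4,\qquad y=\tfrac12(c_1c_3+c_1c_4+c_2c_3-c_2c_4)\in\{\pm1\},\qquad x=[\,c,\ Be_z,\ \gamma e_{z'},\ B\xi\,].$$

Every value of $c$ occurs equally often among the $n$ training examples. For each $c$, exactly $k$ examples have $z=-y$ (the *minority*), and the others have $z=y$ (the *majority*). The watermark equals $y$ throughout the training set.

A *group* is a value of $(c,z)$, or of $(c,z,z')$. Accuracy on a group is measured over a fresh $\xi$. WGA is the minimum over all groups, including those absent from training.

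The network has $2q\ge 2d$ quadratic units with fixed output signs:
$$f_\theta(x)=\|Ux\|^2-\|Vx\|^2=x^\top Mx,\qquad \theta=(U,V),\quad U,V\in\mathbb R^{q\times d},\quad M=U^\top U-V^\top V.$$

At step $t$, we draw $b$ indices uniformly with replacement and flip each drawn label $y_i$ independently with probability $p_i\in(0,\frac12)$. Let $\widehat C_t$ be the mean logistic loss on this batch, and let $C=\mathbb E\,\widehat C_t$. SGD with learning rate $\epsilon$ and weight decay $\lambda$ is
$$\theta_{t+1}=(1-\epsilon\lambda)\theta_t-\epsilon\nabla\widehat C_t(\theta_t),\qquad \lambda=\kappa\epsilon,\quad\kappa\ge0. \tag{1}$$
GD replaces $\widehat C_t$ by $C$, and we denote it by $b=\infty$.

### 1.2 Our Contribution

All results concern the limit $\epsilon\to0$ with $\kappa$ and $b$ fixed, for almost every choice of flip rates. The last two also require nearly equal flip rates and $d\lesssim n\lesssim d^2/\log d$.

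- **The implicit bias.** If the network can fit arbitrary targets, SGD converges from every full-rank initialization to a global solution of an explicit convex program (Theorem 3.1).
- **A critical batch size.** In the one-level model, with a large shortcut and few counterexamples, GD follows the shortcut while small-batch SGD classifies every input correctly (Theorems 3.2 and 3.3).
- **A reversal.** In the two-level model, WGA is not monotone in the strength of the regularization. For some parameters, GD is robust and small-batch SGD is not (Theorem 3.5).

## 2 The Core Idea: Implicit Regularization as Whitening

The minimizers of $C$ form the set
$$\Gamma=\{\theta: f_\theta(x_i)=y_im_i\ \text{for all } i\},\qquad m_i=\log\frac{1-p_i}{p_i}.$$
Near $\Gamma$, label noise keeps SGD moving. The resulting slow drift decreases the sum of the weight decay penalty and the gradient penalty of Smith et al. (2021):
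$$\epsilon\,\mathcal R(\theta)=\frac\lambda2\|\theta\|^2+\frac\epsilon4\,\mathbb E\|\nabla\widehat C_t(\theta)\|^2 .$$

The two terms treat feature scale differently. For any network $f(x)=g(Wx;\psi)$ with a dense first layer,
$$\|\nabla_{W,\psi} f\|^2=\|x\|^2\,\|\nabla_1g\|^2+\|\nabla_\psi g\|^2.$$
Replacing $(x,W)$ by $(Ax,WA^{-1})$ changes only the factor $\|x\|^2$. Thus the gradient penalty sees the total size of an input, but not how that size is divided among features. Weight decay, in contrast, makes large features cheap.

For our network, the formula on $\Gamma$ is
$$\mathcal R(\theta)=\tfrac12\operatorname{tr}(USU^\top+VSV^\top),\qquad S=\kappa I+\frac2{bn}\sum_{i=1}^n p_i(1-p_i)\|x_i\|^2x_ix_i^\top. \tag{2}$$
This is weight decay for a network whose input is $S^{-1/2}x$.

In both data models, $\|x\|$ is constant. If all $p_i=p$ and $\kappa>0$, then $S=\kappa(I+\tau\widehat\Sigma)$, where $\widehat\Sigma=\frac1n\sum_i x_ix_i^\top$ and
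$$\tau=2p(1-p)\|x\|^2\,\frac{\epsilon}{\lambda b}. \tag{3}$$
GD has $\tau=0$, and SGD without weight decay has $\tau=\infty$. All directions with variance well above $1/\tau$ compete on equal terms. This takes away the advantage of a large shortcut, and it also exposes faint ones.

## 3 Main Results

The first theorem does not depend on either data model.

**Theorem 3.1** (Implicit Bias of SGD). *Suppose that the matrices $x_ix_i^\top$ are linearly independent, that $U_0$ and $V_0$ have rank $d$, and that $S\succ0$. For Lebesgue-almost every $(p_1,\dots,p_n)$, there is a solution $M_\infty$ of*
$$\min_{M=M^\top}\ \|S^{1/2}MS^{1/2}\|_*\quad\text{subject to}\quad x_i^\top Mx_i=y_im_i\quad(i\le n) \tag{4}$$
*such that the iterates (1) satisfy, for every $\delta>0$,*
$$\lim_{T\to\infty}\ \limsup_{\epsilon\to0}\ \mathbb P\big(\|M_{\lfloor T/\epsilon^2\rfloor}-M_\infty\|>\delta\big)=0 .$$

Here $\|\cdot\|_*$ is the nuclear norm. The proof is in Appendix A.3.

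**Setting for the remaining results.** The symbol $\lesssim$ hides absolute constants. The constants $K_0$ and then $K_1$ are absolute and sufficiently large. We assume
$$k\ge1,\qquad n\ge K_0\max\{d,k\},\qquad n\log n\le d^2/K_0. \tag{5}$$
The results hold on an event of probability at least $0.99$ over the training set, and they describe the classifier $\operatorname{sign}(x^\top M_\infty x)$. The flip rates are any generic vector sufficiently close to $(p,\dots,p)$. The required closeness may depend on the data and hyperparameters.

**Theorem 3.2** (GD and Large Batches Follow the Shortcut). *In the one-level model with $k\le d$ and $\kappa>0$, let*
$$\delta=B^{-2}+(1+\tau)\Big(\frac kd+\sqrt{\frac{nk}{d^3}}\Big).$$
*Then every majority group has error $\lesssim\delta$, and $\mathrm{WGA}\lesssim\delta$.*

**Theorem 3.3** (Small Batches Remove the Shortcut). *In the one-level model with $k\le d$, suppose that $K_1d/k\le\tau\le\infty$. Then $\mathrm{WGA}=1$, for every $B$.*

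The proofs are in Appendix A.4. The two thresholds match when $n=O(kd)$.

**Corollary 3.4** (Critical Batch Size). *In the one-level model, let $\kappa>0$, $B\ge K_1$, $k\le d/K_1$ and $n\le2K_0kd$. Define*
$$b^*=2p(1-p)\,\frac{\|x\|^2}{d}\cdot\frac{k\epsilon}{\lambda}.$$
*If $b\le b^*/K_1$, then $\mathrm{WGA}=1$. If $b\ge K_1b^*$, which includes GD, then $\mathrm{WGA}\le0.01$.*

This follows by substituting $\tau=(d/k)(b^*/b)$ into the two theorems. The choice $k=1$ is allowed, so four counterexamples suffice to remove an arbitrarily large shortcut. No group labels are used.

The next theorem shows that more regularization can also do harm.

**Theorem 3.5** (Non-Monotonic Robustness). *In the two-level model, let $k\ge K_0d$, $\kappa>0$ and $\tau_B=\tau+B^{-2}$. On every group, the prediction $\hat y$ satisfies:*

1. *(Color.)* $\ \mathbb P(\hat y\ne z)\lesssim\sqrt{k/n}+\sqrt{\tau_Bk/d}$.
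2. *(Core.) If $\tau_B\ge1$, then* $\ \mathbb P(\hat y\ne y)\lesssim\sqrt{d/k}+\gamma\sqrt{\tau_B}$.
3. *(Watermark.) If $\tau>0$, then* $\ \mathbb P(\hat y\ne z')\lesssim n/(k\tau\gamma^2)$.

The proof is in Appendix A.5. For $d\ll k\ll n$, $B^2\gg k/d$ and $\gamma\ll1$, it gives three regimes.

| Strength of regularization | Feature followed | WGA |
|---|---|---|
| $\tau\ll d/k$ | color | near 0 |
| $1\le\tau\ll\gamma^{-2}$ | core | near 1 |
| $\tau\gg\gamma^{-2}n/k$ | watermark | near 0 |

In all three, the training loss is minimal and accuracy on the majority is near one. The final decline therefore does not come from a failure to converge. If instead $B=1$, then GD already satisfies part 2. In that case, replacing GD by SGD with large $\tau$ turns a robust classifier into a shortcut classifier.

## 4 Related Work

### 4.1 Batch Size and Learning Rate for Group Robustness

Barsbey et al. (2025) documented the benefit of large learning rates, and Mirzaie et al. (2026) that of small batches. The latter also compare the penalties of two given solutions in general models, assuming that the shortcut solution has the larger gradient discrepancy between groups. Our results determine which solution is selected, without that assumption.

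LaBonte and Muthukumar (2026) prove that SGD prioritizes a shortcut over an XOR core. Li, Gai and Zhang (2026) compare full-batch and mini-batch training through an evolutionary game. Xu, Gu and Fang (2024) obtain invariance in matrix sensing and quadratic networks by drawing each batch from a single environment. Our batches come from the pooled data.

### 4.2 Label Noise and Flat Minima

The drift of label-noise SGD toward flat minima is due to Blanc et al. (2020), Damian et al. (2021), and Li, Wang and Arora (2022). Lemma A.2 follows the method of the last paper, with weight decay added. Global optimality of this drift is known for diagonal linear networks (Li, Wang and Arora, 2022), and for certain two-layer networks with $n\le d$ (Gatmiry et al., 2024). Theorem 3.1 allows up to $d(d+1)/2$ examples. Its escape argument is in the spirit of Chizat and Bach (2018).

The identification of flatness with a rescaled nuclear norm is due to Ding et al. (2024); see also Gatmiry et al. (2023). Those works study minimizers, mainly under isotropic designs. Wen, Li and Ma (2023) use a pointwise lower bound on sharpness to study flat ReLU networks on XOR data, and identity (7) below plays a similar role. To our knowledge, the global convergence in Theorem 3.1 and the robustness transitions in Theorems 3.2–3.5 are new.

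## 5 Discussion

In our setting, the implicit regularization of SGD does not identify spurious features. It removes the influence of feature scale, after which the interpolant of smallest whitened nuclear norm wins. This helps when a shortcut owes its advantage to its size. It hurts when a faint shortcut is simpler than the core.

The analysis needs persistent label noise with generic rates, and it gives no convergence rate. It does not cover ReLU networks or clean labels. It does suggest a test for practical models: whitening the inputs should reduce the effect of batch size on WGA.

## A Theoretical Analysis

### A.1 Preliminaries

#### A.1.1 Notation

A *cell* $I$ is the nonempty set of training examples in one group. We write $n_I$ for its size and $\operatorname{avg}_I$ for the average over it. There are at most 32 cells. A cell is *large* if $n_I\ge K_0d/32$. By (5), majority cells have size at least $n/32$ and are large. We put $\bar\xi=(1,\xi)$ and $\varphi(s)=\min\{|s|,1\}$.

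#### A.1.2 Background Theory

Besides Sard's theorem and textbook probability inequalities, we use four results.

**(F1) Limit map** (Falconer, 1983; see Arora et al., 2022). Let $C$ be smooth, and let $\Gamma$ be a smooth manifold of minimizers on which $\operatorname{rank}\nabla^2C=\operatorname{codim}\Gamma$. Then the set $\mathcal O$ of points whose gradient flow converges to a point of $\Gamma$ is open, and the limit map $\Phi:\mathcal O\to\Gamma$ is $C^3$.

**(F2) Analytic flows** (Łojasiewicz, 1984). On an analytic Riemannian manifold, a gradient trajectory of an analytic function that stays in a compact set converges to a critical point.

**(F3) Covariance estimation** (Vershynin, 2018, Theorem 4.7.1). For $\ell$ independent copies of $\bar\xi$,
$$\mathbb E\Big\|\frac1\ell\sum_i\bar\xi_i\bar\xi_i^\top-I\Big\|\lesssim\sqrt{d/\ell}+d/\ell.$$

**(F4) Matrix Chernoff** (Tropp, 2012). Let $G$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $L$, with $\mathbb EG=aI$. Then $\mathbb P(\lambda_{\min}(G)\le a/2)\le ne^{-a/(8L)}$.

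### A.2 Basic Lemmas

By Sard's theorem, for almost every $(p_i)$ the vector $(y_im_i)$ is a regular value of $\theta\mapsto(f_\theta(x_i))_i$. We call such rates *generic* and fix them. Then $\Gamma$ is a closed analytic submanifold of codimension $n$.

On $\Gamma$, the derivative of the noisy loss with respect to the margin of example $i$ is $-p_i$ with probability $1-p_i$, and $1-p_i$ otherwise. It has mean zero and variance $p_i(1-p_i)$, which is also the second derivative of the loss. Hence, on $\Gamma$,
$$H:=\nabla^2C=\frac1n\sum_ip_i(1-p_i)\nabla f(x_i)\nabla f(x_i)^\top,\qquad \mathbb E\,\nabla\widehat C_t\nabla\widehat C_t^\top=H/b. \tag{6}$$
In particular, (F1) applies. Formula (2) follows from (6) and $\|\nabla f(x)\|^2=4\|x\|^2(\|Ux\|^2+\|Vx\|^2)$.

Lemmas A.1 and A.2 assume the hypotheses of Theorem 3.1.

**Lemma A.1** (Reaching the Manifold). *Gradient flow on $C$ from $\theta_0$ converges to a point of $\Gamma$ at which $U$ and $V$ have rank $d$.*

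*Proof.* Let $r_i$ be the derivative of $C$ with respect to the output $f(x_i)$, and let $Q=\sum_ir_ix_ix_i^\top$. The flow is $\dot U=-2UQ$ and $\dot V=2VQ$. Therefore $D=UV^\top$ is constant. It has rank $d$, so $U$ and $V$ always have rank $d$, and the pseudoinverse $D^+$ satisfies $V^\top D^+U=I$. For every $v$, it follows that
$$\|v\|^2\le\|D^+\|\,\|Uv\|\,\|Vv\|.$$
Thus $U^\top U+V^\top V\succeq 2I/\|D^+\|$, and $\|\nabla C\|^2\ge8\|Q\|_F^2/\|D^+\|$.

By linear independence, $\|Q\|_F$ is at least a constant times $\|r\|$. Each expected loss is coercive in its output and has a positive second derivative. The outputs therefore stay bounded, and $\|r\|^2$ is at least a constant times $C-\min C$.

We obtain $\|\nabla C\|^2\ge a(C-\min C)$ along the flow, for some $a>0$. The excess loss decays exponentially and the trajectory has finite length. Its limit lies in $\Gamma$ and still satisfies $UV^\top=D$. $\square$

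**Lemma A.2** (Slow Drift). *Let $Y$ be the gradient flow of $\mathcal R$ on $\Gamma$, with $Y(0)=\Phi(\theta_0)$. For every $T>0$, $\theta_{\lfloor T/\epsilon^2\rfloor}\to Y(T)$ in probability as $\epsilon\to0$.*

*Proof.* Since $\mathcal R$ is coercive, $Y$ exists for all time and stays in a compact set.

*The drift.* On $\mathcal O$ we have $D\Phi\,\nabla C=0$. Differentiating once at a point of $\Gamma$ gives $D\Phi\,H=0$. Since $\Phi$ fixes $\Gamma$, the derivative $D\Phi$ is the orthogonal projection onto the tangent space there. Differentiating twice and summing over an orthonormal basis $(v_j)$ gives
$$2\sum_jD^2\Phi[v_j,Hv_j]=-D\Phi\,\nabla\operatorname{tr}\nabla^2C.$$
Define a $C^1$ vector field on $\mathcal O$ by
$$\Psi(\theta)=-\kappa\,D\Phi(\theta)\theta+\tfrac12\,\mathbb E\,D^2\Phi(\theta)[\nabla\widehat C_t,\nabla\widehat C_t].$$
By (6), on $\Gamma$ it is minus the tangential gradient of $\frac\kappa2\|\theta\|^2+\frac1{4b}\operatorname{tr}H=\mathcal R$. Hence $\dot Y=\Psi(Y)$.

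*One-step estimates.* Let $\mathcal K\subset\mathcal O$ be a compact neighborhood of $Y([0,T])$ on which the vectors $\nabla f(x_i)$ are independent. Constants in this proof may depend on $\mathcal K$ and $T$.

Put $\Delta=C-\min C$. On $\mathcal K$, the quantity $\|\nabla C\|^2$ is comparable to $\Delta$. Both $\|\theta-\Phi(\theta)\|$ and $\|D\Phi\,\nabla\widehat C_t\|$ are $O(\sqrt\Delta)$, because they are Lipschitz and vanish on $\Gamma$.

One step changes $\Delta$ by $O(\epsilon\sqrt\Delta+\epsilon^2)$. Write $\mathbb E_t$ for conditional expectation given the first $t$ steps. Taylor's formula gives, for some $a>0$,
$$\mathbb E_t\Delta_{t+1}\le(1-a\epsilon)\Delta_t+O(\epsilon^2),$$
$$\mathbb E_t\Delta_{t+1}^3\le(1-3a\epsilon)\Delta_t^3+O(\epsilon^2\Delta_t^2+\epsilon^6)\le\Delta_t^3+O(\epsilon^4).$$
Likewise, $\Phi(\theta_{t+1})-\Phi(\theta_t)$ has conditional mean $\epsilon^2\Psi(\theta_t)+O(\epsilon^3)$ and conditional variance $O(\epsilon^2\Delta_t+\epsilon^4)$.

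*Summation.* Fix a small $\delta>0$. By Lemma A.1, gradient flow is within $\delta$ of $Y(0)$ at some time $T_0$. Put $t_0=\lfloor T_0/\epsilon\rfloor$. By the usual finite-time approximation of SGD by gradient flow, $\|\theta_{t_0}-Y(0)\|\le2\delta$ with probability $1-o(1)$. On this event, $\Delta_{t_0}=O(\delta^2)$.

Run the process from $t_0$ until it leaves $\mathcal K$ or reaches step $T/\epsilon^2$. The cubic estimate and the supermartingale maximal inequality give
$$\mathbb P(\max_t\Delta_t>\delta)=O\big((\delta^6+\epsilon^2)/\delta^3\big).$$
Summing the linear estimate gives $\epsilon^2\,\mathbb E\sum_t\Delta_t=O(\epsilon)$. By Doob's inequality, the martingale part of $\Phi(\theta_t)$ therefore tends to zero uniformly in probability.

Outside an event of probability $O(\delta^3)+o(1)$, we thus have, as long as the process stays in $\mathcal K$,
$$\theta_t=Y(0)+\epsilon^2\sum_{s=t_0}^{t-1}\Psi(\theta_s)+O(\sqrt\delta).$$
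Grönwall's inequality yields $\|\theta_t-Y(\epsilon^2(t-t_0))\|=O(\sqrt\delta)$. Steps have size $O(\epsilon)$, so for small $\delta$ the process does not leave $\mathcal K$. Let $\epsilon\to0$ and then $\delta\to0$. $\square$

**Lemma A.3** (The Training Set). *Under (5), the following hold with probability at least $0.99$ in either data model.*

*(a) For every cell, $\|\operatorname{avg}_I\bar\xi\bar\xi^\top\|\lesssim1+d/n_I$.*

*(b) For every large cell and every symmetric $X$ with $\|X\|_*\le1$,*
$$\mathbb E\,\varphi(\bar\xi^\top X\bar\xi)-\operatorname{avg}_I\varphi(\bar\xi^\top X\bar\xi)\lesssim\sqrt{d/n_I}.$$

*(c) For every large cell and all $h,\beta,R$, we have $\operatorname{avg}_I|\langle h,\bar\xi\rangle|\gtrsim\|h\|$ and $\operatorname{avg}_I\|\beta+R\xi\|^2\asymp\|\beta\|^2+\|R\|_F^2$.*

*(d) The matrices $x_ix_i^\top$ are linearly independent. There is a symmetric $M_\xi$ with $\xi_i^\top M_\xi\xi_i=y_i-z_i$ for all $i$, and*
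$$\|M_\xi\|_*\lesssim\min\Big\{\sqrt{k/d},\ \ k/d+\sqrt{nk/d^3}\Big\}.$$

*Proof.* Each use of Markov's inequality below is made with failure probability $10^{-4}$. Part (a) follows from (F3).

For (b), symmetrization and contraction bound the expected supremum by a constant times $\mathbb E\|\operatorname{avg}_I\sigma_i\bar\xi_i\bar\xi_i^\top\|$, where the $\sigma_i$ are random signs. This is at most
$$2\,\mathbb E\|\operatorname{avg}_I\bar\xi\bar\xi^\top-I\|+n_I^{-1/2}\lesssim\sqrt{d/n_I}.$$

Part (c) uses the small-ball method (Koltchinskii and Mendelson, 2015). For a unit vector $h$, the function $\langle h,\bar\xi\rangle$ is a quadratic form in $\bar\xi$ of nuclear norm at most one, since the first coordinate of $\bar\xi$ is 1. Its second moment is 1 and its fourth moment is at most 3. The Paley–Zygmund inequality gives $\mathbb E\varphi(\langle h,\bar\xi\rangle)\ge3/32$. For large $K_0$, part (b) proves the first claim. The second follows row by row from the first claim, Cauchy–Schwarz and (a).

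For (d), take two disjoint blocks $\xi',\xi''$ of $\xi$, each of dimension $d'\ge d/3$. Let
$$G_{ij}=\langle\xi_i',\xi_j'\rangle\langle\xi_i'',\xi_j''\rangle$$
be the Gram matrix of the matrices $\xi_i'\xi_i''^\top$. As in Oymak and Soltanolkotabi (2020), write $G=\sum_{l\le d'}D_lG''D_l$. Here $G''$ is the Gram matrix of the $\xi_i''$, and $D_l$ is diagonal with entries $\xi'_{il}$.

Condition on the $\xi_i''$. By (F3) and Markov's inequality, we may assume $\|G''\|\lesssim n$. The summands are independent and have mean $d'I$, so (F4) and (5) give $G\succeq d'^2I/2$ with probability at least $1-10^{-4}$. This proves linear independence.

It also shows that, for every $v\in\mathbb R^n$, the equations $\xi_i'^\top Z\xi_i''=v_i$ have a solution with $\|Z\|_F^2=v^\top G^{-1}v$. This solution satisfies
$$\|Z\|_*\le\sqrt d\,\|Z\|_F\lesssim\|v\|/\sqrt d.$$
Taking $v_i=y_i-z_i$, for which $\|v\|^2\lesssim k$, gives the first bound.

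For the second bound, start from $Z_0=d'^{-2}\sum_iv_i\xi_i'\xi_i''^\top$, which has $\|Z_0\|_*\lesssim k/d$. Its residual in equation $j$ is $d'^{-2}\sum_{i\ne j}v_iG_{ij}$. These terms are uncorrelated, so the residual has second moment $\lesssim k/d^2$. By Markov's inequality, the residual vector has norm $\lesssim\sqrt{nk}/d$. Correcting it adds nuclear norm $\lesssim\sqrt{nk/d^3}$.

Finally, let $M_\xi$ have off-diagonal blocks $Z/2$ and $Z^\top/2$, and zeros elsewhere. Then $\|M_\xi\|_*=\|Z\|_*$. $\square$

For a network satisfying $f(x_i)=y_i$ for all $i$, define
$$N=\|U\|_F^2+\|V\|_F^2,\qquad W=\frac1n\Big(\sum_{y_i=-1}\|Ux_i\|^2+\sum_{y_i=1}\|Vx_i\|^2\Big).$$
The quantity $W$ measures the activity of units with the wrong output sign. The constraints give
$$E:=\frac1n\sum_i\big(\|Ux_i\|^2+\|Vx_i\|^2\big)=1+2W. \tag{7}$$
We call such a network *optimal* if it minimizes $J=N+\tau E$, or minimizes $W$ when $\tau=\infty$.

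**Lemma A.4** (Reduction to Optimal Networks). *Assume the event of Lemma A.3 and $S\succ0$. Let $m=\log\frac{1-p}p$. If the flip rates are close enough to $p$, then for every solution $M$ of (4) there is an optimal network $f$ with $|x^\top Mx/m-f(x)|<\frac12$ on all inputs of the data model.*

*Proof.* For symmetric $X$,
$$\|X\|_*=\min\{\operatorname{tr}P+\operatorname{tr}Q:\ P,Q\succeq0,\ P-Q=X\}.$$
Since $q\ge d$, every such pair can be realized by the network. Hence
$$\min\{2\mathcal R(U,V):U^\top U-V^\top V=M\}=\|S^{1/2}MS^{1/2}\|_*. \tag{8}$$
For equal rates, the solutions of (4) are therefore exactly $m$ times the matrices of optimal networks.

Now let the rates tend to $p$. By linear independence, any feasible matrix for the limiting program can be made feasible by a perturbation tending to zero. The objective is jointly continuous and uniformly coercive. Thus solutions stay bounded, and all their limit points solve the limiting program. The input space is finite, so the claim follows. $\square$

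It therefore suffices to prove Theorems 3.2, 3.3 and 3.5 for every optimal network, with margin $\frac12$.

### A.3 Global Convergence

*Proof of Theorem 3.1.* We first show that the slow flow converges. We then show that its limiting multiplier certifies global optimality.

**Convergence.** The normal space of $\Gamma$ at $(U,V)$ consists of the pairs $(U\Lambda,-V\Lambda)$ with $\Lambda\in\operatorname{span}\{x_ix_i^\top\}$. The flow $Y$ of Lemma A.2 is therefore
$$\dot U=-U(S-\Lambda),\qquad \dot V=-V(S+\Lambda).$$
By regularity, $\Lambda$ is a continuous function of the point of $\Gamma$. By (F2), $(U,V,\Lambda)$ converges, and
$$U_\infty(S-\Lambda_\infty)=0,\qquad V_\infty(S+\Lambda_\infty)=0.$$
The matrices $U$ and $V$ start with rank $d$ by Lemma A.1. They solve linear differential equations, so they keep rank $d$ at all finite times.

**Positivity.** Put $Z(s)=S-\Lambda(s)$, and suppose that $Z_\infty$ has a negative eigenvalue. Let $\Pi$ project onto its negative eigenspace, and let $a>0$ be the smallest modulus of a negative eigenvalue. Then
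$$-(2\Pi-I)Z_\infty\succeq a\Pi.$$
Choose $s_0$ such that $\|Z(s)-Z_\infty\|\le a/4$ for $s\ge s_0$. Since $U(s_0)$ has rank $d$, there is a vector $h$ for which $u(s)=U(s)^\top h$ is nonzero and lies in the range of $\Pi$ at time $s_0$.

We have $\dot u=-Zu$. Let $\chi=u^\top(2\Pi-I)u$, so that $\chi(s_0)>0$. While $\chi>0$, we have $\|\Pi u\|^2\ge\|u\|^2/2$, and therefore
$$\dot\chi\ge2a\|\Pi u\|^2-\tfrac a2\|u\|^2\ge\tfrac a2\|u\|^2\ge\tfrac a2\chi.$$
Thus $\chi$ grows exponentially, which contradicts the boundedness of $U$. Hence $S-\Lambda_\infty\succeq0$. The same argument for $V$ gives $S+\Lambda_\infty\succeq0$.

**Optimality.** For any $(U,V)\in\Gamma$,
$$2\mathcal R=\langle S-\Lambda_\infty,U^\top U\rangle+\langle S+\Lambda_\infty,V^\top V\rangle+\langle\Lambda_\infty,M\rangle.$$
The last term is constant on $\Gamma$. The first two are nonnegative and vanish at $(U_\infty,V_\infty)$. This point therefore minimizes $\mathcal R$ on $\Gamma$. By the identity (8), which holds for any data, its matrix $M_\infty$ solves (4). Lemma A.2 and the convergence of $Y(T)$ complete the proof. $\square$

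### A.4 The One-Level Model

#### A.4.1 Gradient Descent and Large Batches

*Proof of Theorem 3.2.* The function $z+\xi^\top M_\xi\xi$ fits the training set. Realize $z$ by one unit for each color, and $M_\xi$ by its positive and negative parts. By Lemma A.3(a), this network has
$$N=2B^{-2}+\|M_\xi\|_*,\qquad W\lesssim\|M_\xi\|_*.$$
By (7) and Lemma A.3(d), every optimal network satisfies $N\le N+2\tau W\lesssim\delta$.

For each color, expand an optimal network as
$$f=a_z+\langle l_z,c\rangle+\langle h_z,\xi\rangle+Q(c,\xi),$$
where $Q$ is the quadratic form contributed by the columns for $c$ and $\xi$. Those columns have total squared norm at most $N$. The mean of $|Q|$ is thus $\lesssim\delta$ on every large cell and every test group.

Apply Lemma A.3(c) to a majority cell $(c,z)$, on which $f=z$. It gives
$$|a_z+\langle l_z,c\rangle-z|+\|h_z\|\lesssim\delta.$$
Hence $\mathbb E|f-y|\lesssim\delta$ on each majority group. Markov's inequality proves the first claim.

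The patterns $c$ and $-c$ have the same label, so the same display gives $|a_z-z|\lesssim\delta$. Of the two minority groups $(\pm c,z)$ with color $z$, at least one has $z\langle l_z,c\rangle\ge0$. On that group,
$$zf\ge1-|a_z-z|-|\langle h_z,\xi\rangle|-|Q|.$$
Therefore $\mathbb P(zf<\frac12)\lesssim\delta$. Since $y=-z$ on this group, the second claim follows. $\square$

#### A.4.2 Small Batches

*Proof of Theorem 3.3.* We first check that $S\succ0$ when $\kappa=0$. By Lemma A.3(c), a vector orthogonal to all majority inputs has no $\xi$ component. Comparing $c$ with $-c$ shows that its color and core components vanish too.

Put $u=(c_1+c_2)/2$ and $u'=(c_1-c_2)/2$. Positive examples have $(u,u')=(\pm1,0)$, and negative examples have $(u,u')=(0,\pm1)$. The core network $u^2-u'^2$ has $N=1$ and $W=0$. We show that any saving in $N$ forces a proportional increase in $W$.

For any network that fits the training set, write
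$$Ux=\alpha u+\tilde\alpha u'+\beta_z+R\xi.$$

**Negative majority cells.** On these cells, $\|Ux\|^2$ contributes to $W$. Lemma A.3(c), applied for both signs of $u'$, gives
$$\|\tilde\alpha\|^2+\|\beta_{-1}\|^2+\|R\|_F^2\lesssim W. \tag{9}$$

**Positive majority cells.** The constraint $f=1$ reads
$$\|\alpha u+\beta_{1}\|^2-1+2\langle R^\top(\alpha u+\beta_{1}),\xi\rangle=\|Vx\|^2-\|R\xi\|^2.$$
The right side has mean absolute value $\lesssim W$ on each cell, and the left side is affine in $\xi$. Lemma A.3(c) gives $\|R^\top(\alpha u+\beta_1)\|\lesssim W$ for both $u=\pm1$. Subtracting,
$$\|R^\top\alpha\|\lesssim W. \tag{10}$$

**Positive minority cells.** Here $z=-1$ and $\|Ux\|^2\ge1$, so
$$1\le\|\alpha\|^2+2u\langle\alpha,\beta_{-1}\rangle+2|\langle R^\top\alpha,\xi\rangle|+2\|\beta_{-1}\|^2+2\|R\xi\|^2 .$$
Average over the two cells. They have equal size and opposite $u$, so the second term cancels. Lemma A.3(a), together with (9) and (10), gives
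$$1-\|\alpha\|^2\lesssim W\big(\sqrt{d/k}+1+d/k\big)\lesssim Wd/k.$$

**Conclusion.** By symmetry, the same bound holds for the coefficient $\alpha'$ of $u'$ in $Vx$. Since $N\ge(\|\alpha\|^2+\|\alpha'\|^2)/2$, there is an absolute constant $K$ with
$$N+2\tau W\ge1+(2\tau-Kd/k)\,W.$$
The core network attains the value 1. If $\tau\ge K_1d/k$, every optimal network thus has $W=0$. The same holds directly when $\tau=\infty$.

By (9), $W=0$ forces $\tilde\alpha$, $\beta_{-1}$ and $R$ to vanish. On a negative minority example, $Ux=\beta_1$, so $\beta_1=0$ as well. Hence $Ux=\alpha u$, and likewise $Vx=\alpha'u'$. The constraints give $\|\alpha\|=\|\alpha'\|=1$, so $f=c_1c_2$ on every input. $\square$

### A.5 The Two-Level Model

*Proof of Theorem 3.5.* All cells are large, since $k\ge K_0d$. Stack the two weight matrices of an optimal network and write
$$(Ux,Vx)=Ac+\beta_z+\omega_{z'}+R\xi.$$
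Let $\|\beta\|^2$ and $\|\omega\|^2$ denote sums over both signs. Then
$$N=\|A\|_F^2+B^{-2}\big(\|\beta\|^2+\|R\|_F^2\big)+\gamma^{-2}\|\omega\|^2 .$$
Put $L=\|A\|_F^2+\|\beta\|^2+\|R\|_F^2+\|\omega\|^2$. We use three estimates.

First, apply Lemma A.3(c) to the majority cells, pairing $c$ with $-c$. This gives $L\lesssim E+\|\omega\|^2$. Also $B^{-2}L\le N$. Consequently,
$$L\lesssim J/\tau_B\qquad\text{whenever }\tau_B\le\gamma^{-2}. \tag{11}$$

Second, on a group with training cell $I$, the function $f-y$ is a quadratic form in $\bar\xi$ of nuclear norm $\lesssim1+L$. It vanishes on $I$. Rescaling and applying Lemma A.3(b) gives
$$\mathbb P\big(|f-y|>\tfrac14\big)\lesssim(1+L)\sqrt{d/n_I}. \tag{12}$$

Third, changing the group while keeping $\xi$ fixed moves $(Ux,Vx)$ by a constant vector $v$, with $\|v\|\lesssim\sqrt L$. The output changes by at most $2\|v\|\,\|(Ux,Vx)\|+\|v\|^2$. Hence
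$$\mathbb P\big(f\text{ changes by more than }\tfrac14\big)\lesssim\|v\|\sqrt L. \tag{13}$$

**Part 1.** We may assume $\tau_B\le1$, since the bound is otherwise trivial. Let $\nu=\sqrt{k/d}\ge1$. Comparison with the network $z+\xi^\top M_\xi\xi$ gives $J\lesssim\tau_B\nu$. By (11),
$$L\lesssim\nu,\qquad \|A\|_F^2+\|\omega\|^2\le N\lesssim\tau_B\nu.$$
Compare any group with a majority training group of the same color. Only $c$ and $z'$ change, so $\|v\|\lesssim\sqrt{\tau_B\nu}$. Estimates (12) and (13) give
$$\mathbb P(zf<\tfrac12)\lesssim\nu\sqrt{d/n}+\nu\sqrt{\tau_B}=\sqrt{k/n}+\sqrt{\tau_Bk/d}.$$

**Part 2.** We may assume $1\le\tau_B\le\gamma^{-2}$. The label is a fixed quadratic form in $c$, and comparison with it gives $J\lesssim1+\tau\lesssim\tau_B$. Hence $L\lesssim1$ and $\|\omega\|^2\lesssim\gamma^2\tau_B$.

Compare any group $(c,z,z')$ with the training group $(c,z,y)$, whose cell has size at least $k$. Only the watermark changes, so (12) and (13) give
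$$\mathbb P(yf<\tfrac12)\lesssim\sqrt{d/k}+\gamma\sqrt{\tau_B}.$$

**Part 3.** The network that outputs $z'$ has $N=2\gamma^{-2}$ and $W=0$. Every optimal network therefore has $W\le1/(\tau\gamma^2)$. Put $\delta=n/(k\tau\gamma^2)$, which we may assume to be small.

In this part, let $A,\beta,\omega,R$ refer only to the rows of $U$. Each negative cell has weight at least $k/n$. Lemma A.3(c) gives
$$\|Ac+\beta_z+\omega_{-1}\|^2+\|R\|_F^2\lesssim\delta$$
for both colors and every negative pattern $c$.

The negative patterns are closed under $c\mapsto-c$. They also span $\mathbb R^4$, because their second moment is $I-\mathbb E[y\,cc^\top]$ and $\|\mathbb E[y\,cc^\top]\|=1/\sqrt2$ for uniform $c$. It follows that $A$, $R$ and $\beta_{\pm1}+\omega_{-1}$ all have norm $\lesssim\sqrt\delta$. So does $\beta_1-\beta_{-1}$.

On every group and every cell, $Ux$ therefore equals $\beta_1+\omega_{z'}$ up to an error of mean square $\lesssim\delta$. For $z'=-1$, this leading vector has norm $\lesssim\sqrt\delta$. For $z'=1$, it has norm at least $1-O(\sqrt\delta)$, because $\|Ux\|\ge1$ on positive training examples.

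The same statements hold for $V$ with the signs exchanged. By Chebyshev's inequality, with probability $1-O(\delta)$ the half of the network with output sign $z'$ has norm at least $7/8$, and the other half has norm at most $1/8$. Hence $\mathbb P(z'f<\frac12)\lesssim\delta$. $\square$
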